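# The exact worst case of steepest descent with exact linesearches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steepest descent with exact linesearches is considered for functions of $n\ge2$ variables with $L$-Lipschitz gradient and initial optimality gap at most $\Delta$. It is shown that a positive sequence is the sequence of gradient norms on some such function if and only if the sum of its squares is less than $2L\Delta$. The worst-case number of iterations needed to bring the gradient norm down to $\epsilon$ is therefore exactly $\lceil 2L\Delta/\epsilon^2\rceil-1$, and the known $o(\epsilon^{-2})$ bound for a fixed function cannot be replaced by a smaller rate. For $n\ge3$, the function can be taken coercive, with iterates converging to its unique global minimizer. In the plane this is not always possible.

## 1 Introduction

On a function which is bounded below and has a Lipschitz continuous gradient, steepest descent finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-2})$ iterations (Nesterov, 2004). Cartis, Gould and Toint (2010) showed that the exponent cannot be lowered for inexact linesearches. They later extended this to exact linesearches (Cartis, Gould and Toint, 2012) by constructing, for each small $\tau>0$, a function of two variables on which at least $\lfloor\epsilon^{-2+\tau}\rfloor$ iterations are needed for every $\epsilon\in(0,1)$. Their iterates go to infinity, and they obtain bounded level sets only by changing the function with $\epsilon$.

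If the function may depend on $\epsilon$, the order $\epsilon^{-2}$ is well understood. See Cartis, Gould and Toint (2017, 2022) for steepest descent, Carmon, Duchi, Hinder and Sidford (2020) for general methods in high dimension, and Ou, Paudice and Wang (2027) for general deterministic methods in dimension at least four, up to logarithms. Bounds valid for general methods cannot settle the case of a bounded region, where suitable algorithms beat the exponent two in every fixed dimension (Bubeck and Mikulincer, 2024). Exact constants are known for fixed stepsizes up to $1/L$ (Abbaszadehpeivasti, de Klerk and Zamani, 2022) and for exact linesearches on strongly convex functions (de Klerk, Glineur and Taylor, 2017). For a fixed function, Gratton, Sim and Toint (2024) proved that the number of iterations is $o(\epsilon^{-2})$, and asked whether such bounds can be refined further for specific methods.

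This paper determines all the positive sequences of gradient norms that exact linesearches can produce in dimension $n\ge2$, much as Greenbaum, Pták and Strakoš (1996) did for the residuals of GMRES. The only restriction is the classical bound on the sum of their squares. This removes $\tau$ from the result of Cartis et al. (2012), gives the exact constant, and shows that no rate below $o(\epsilon^{-2})$ holds for this method. For $n\ge3$, the same sequences occur on coercive functions, with convergent iterates and no loss in the constant. Three is the smallest dimension with this property.

Section 2 describes the method and states the results. The examples are built in Section 3 and verified in Section 4. Section 5 concludes.

## 2 The method and its worst-case behaviour

We wish to minimize $f:\mathbb R^n\to\mathbb R$ from a point $x_0$. The norm $\|\cdot\|$ is Euclidean, and $L,\Delta>0$. Our assumptions are those of Cartis et al. (2012), with the constants made explicit.

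**AF.0** $f$ is bounded below and $f(x_0)-\inf f\le\Delta$.

**AF.1** $f$ is continuously differentiable.

**AF.2** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

With $g_k=\nabla f(x_k)$ and $\varphi_k(t)=f(x_k-tg_k)$, the iteration is
$$x_{k+1}=x_k-t_kg_k. \tag{2.1}$$
Here $t_k$ is the first global minimizer, the first local minimizer, or the first stationary point of $\varphi_k$ on $[0,\infty)$, which we assume to exist. All our results hold for each of these three rules. If $g_k=0$, the iterates remain at $x_k$. Otherwise each rule gives
$$\varphi_k'(t_k)=0\quad\text{and}\quad\varphi_k(t_k)<\varphi_k(t)\ \text{ for }0\le t<t_k. \tag{2.2}$$
We write $k(\epsilon)=\min\{k\ge0:\|g_k\|\le\epsilon\}$. The upper bound is the standard one, with attention paid to the case of equality.

**Theorem 2.1** Under AF.0–AF.2,
$$\sum_{k\ge0}\|g_k\|^2\le2L\Delta,$$
with strict inequality if no $g_k$ vanishes.

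**Proof.** Let $g_k\ne0$. By (2.2), $g_{k+1}$ is orthogonal to $g_k$, so
$$\|g_k\|^2+\|g_{k+1}\|^2=\|g_{k+1}-g_k\|^2\le L^2t_k^2\|g_k\|^2 .$$
Thus $t_k\ge1/L$, strictly if $g_{k+1}\neq0$. Then (2.2) and AF.2 give
$$f(x_{k+1})\le f(x_k-g_k/L)\le f(x_k)-\|g_k\|^2/(2L), \tag{2.3}$$
and the first inequality is strict if $g_{k+1}\ne0$. Summing over $k$ completes the proof. □

Our main result is the converse.

**Theorem 2.2** Let $n\ge2$, and let $\{\gamma_k\}_{k\ge0}$ be a positive sequence with
$$\Gamma^2\stackrel{\rm def}{=}\sum_{k\ge0}\gamma_k^2=2\theta L\Delta,\qquad\theta<1 .$$
Then there are $f$ and $x_0$ satisfying AF.0–AF.2 such that, for all $k$,

(i) $\|g_k\|=\gamma_k$;

(ii) $\varphi_k'<0$ on $[0,t_k)$ and $t_k$ is the only global minimizer of $\varphi_k$ on $[0,\infty)$, so that the three rules coincide.

If $n\ge3$, we may require in addition that

(iii) $f$ is coercive, the iterates converge to its unique global minimizer, and the level set $\{x:f(x)\le f(x_0)\}$ has diameter at most $\kappa\Gamma/((1-\theta)L)$, where $\kappa$ is an absolute constant.

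The proof occupies Sections 3 and 4. The choice $n=2$, $\gamma_k=(k+1)^{-1/(2-\tau)}$ recovers the bound of Cartis et al. (2012). Other choices give the following.

**Corollary 2.3** Let $n\ge2$.

(a) For every $\epsilon>0$, the largest value of $k(\epsilon)$ under AF.0–AF.2 is $\lceil2L\Delta/\epsilon^2\rceil-1$.

(b) Let $K:(0,1]\to[0,\infty)$ be non-increasing. There is a single problem satisfying AF.0–AF.2, for some $L$ and $\Delta$, with $k(\epsilon)\ge K(\epsilon)$ for all $\epsilon\in(0,1]$ if and only if $\int_0^1\epsilon K(\epsilon)\,d\epsilon<\infty$.

(c) If $K$ is positive and $K(\epsilon)=o(\epsilon^{-2})$, there is a single such problem with $\limsup_{\epsilon\to0}k(\epsilon)/K(\epsilon)=\infty$.

For $n\ge3$, these examples may be taken coercive, and the following also holds.

(d) Among problems satisfying AF.1 and AF.2 whose initial level set has diameter at most $D$, the largest value of $k(\epsilon)$ lies between $\lfloor (LD/\epsilon)^2/(20\kappa^2)\rfloor$ and $(LD/\epsilon)^2$.

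**Proof.** (a) Theorem 2.1 gives $k(\epsilon)\epsilon^2<2L\Delta$. Conversely, if $N\epsilon^2<2L\Delta$, apply Theorem 2.2 to $N$ terms slightly larger than $\epsilon$, followed by a sufficiently small tail.

(b) Necessity follows from
$$\int_0^\infty2\epsilon\,k(\epsilon)\,d\epsilon\le\int_0^\infty 2\epsilon\,\#\{k:\|g_k\|>\epsilon\}\,d\epsilon=\sum_k\|g_k\|^2 .$$
For sufficiency, list $\lfloor K(2^{-j-1})\rfloor+1$ copies of $2^{1-j}$, for $j=0,1,\dots$ in turn. The integral condition makes this sequence square-summable. For $2^{-j-1}<\epsilon\le2^{-j}$, it gives $k(\epsilon)\ge K(2^{-j-1})\ge K(\epsilon)$.

(c) Choose $\epsilon_j\downarrow0$ with $\epsilon_j^2\lceil K(\epsilon_j)\rceil\le2^{-j}$, and list $j\lceil K(\epsilon_j)\rceil$ copies of $2\epsilon_j$ for $j=1,2,\dots$. This sequence is square-summable and gives $k(\epsilon_j)\ge jK(\epsilon_j)$.

(d) The level set contains a global minimizer, so AF.0 holds with $\Delta=LD^2/2$. This gives the upper bound. If the stated lower bound is $N\ge1$, take $N$ copies of $2\epsilon$, a tail whose squares sum to $\epsilon^2$, and $\theta=\frac12$. The diameter in (iii) is then at most $2\kappa\sqrt{5N}\epsilon/L\le D$. □

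For example, for $0<\tau\le1$ one function can require $\epsilon^{-2}/\log^{1+\tau}(e/\epsilon)$ iterations for all $\epsilon\in(0,1]$, whereas none can do so for $\tau=0$.

The restriction $n\ge3$ is necessary. To show this we use the following case of a theorem of Bates (1993): *the critical values of a function on $\mathbb R^2$ with Lipschitz continuous gradient form a set of Lebesgue measure zero.*

**Theorem 2.4** There is a positive non-decreasing function $\Omega$, tending to zero at zero, with the following property. If $n=2$, AF.1 and AF.2 hold, and all iterates lie in a closed disc of diameter $D$, then
$$k(\epsilon)\le\Omega\Big(\frac{\epsilon}{LD}\Big)\Big(\frac{LD}{\epsilon}\Big)^2\quad\text{for }0<\epsilon\le LD/4 .$$
Consequently, some positive square-summable sequence cannot occur as $\{\|g_k\|\}$ in the plane with bounded iterates, whatever $L$ is.

**Proof.** Let $B$ be the closed unit disc. Let $V(\epsilon)$ be the supremum of the measure of $f(\{x\in B:\|\nabla f(x)\|\le\epsilon\})$ over all $f$ with 1-Lipschitz gradient.

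We claim that $V(\epsilon)\to0$. Otherwise there are $\epsilon_j\to0$ and functions $f_j$, with $f_j(0)=0$, for which these measures stay above a positive number. The gradients $\nabla f_j(0)$ are bounded, so a subsequence converges locally in $C^1$ to some $f$ with 1-Lipschitz gradient. By Bates' theorem, the critical values of $f$ attained in $B$ lie in an open set of arbitrarily small measure. By compactness, this open set contains $f_j(\{x\in B:\|\nabla f_j(x)\|\le\epsilon_j\})$ for large $j$ in the subsequence. This is a contradiction.

Now rescale so that $L=D=1$ and the disc is centred at the origin. By (2.3), the iterates accumulate at a stationary point $\bar x$ of the disc, and $\sum_k\|g_k\|^2\le2(f(x_0)-f(\bar x))\le1$. So at most $1/\epsilon$ indices have $\|g_k\|>\sqrt\epsilon$.

If $\epsilon<\|g_k\|\le\sqrt\epsilon$, the segment $[x_k,x_k-g_k]$ lies in $B$. On it, $\|\nabla f\|\le2\sqrt\epsilon$ and $f$ takes every value in $[f(x_k)-\epsilon^2/2,f(x_k)]$. These intervals have disjoint interiors by (2.3). Hence
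$$\epsilon^2k(\epsilon)\le\Omega(\epsilon)\stackrel{\rm def}{=}\epsilon+2V(2\sqrt\epsilon).$$

For the last assertion, let $K(\epsilon)=\epsilon^{-2}\Omega(\epsilon)$. Since $D$ may be enlarged until $LD\ge1$, every bounded planar run has $k(\epsilon)=O(K(\epsilon))$. The sequence in Corollary 2.3(c) violates this bound. □

## 3 Constructing the examples

Like Cartis et al. (2012) and Bolte and Pauwels (2022), we prescribe the iterates first and then interpolate. We begin with an interpolation theorem which reduces Theorem 2.2 to a geometric question.

Fix the sequence $\{\gamma_k\}$ and put
$$\sigma_{k,j}=\Big(\sum_{i=k}^{j+1}\gamma_i^2\Big)^{1/2}.$$
For a polygonal path $x_0,x_1,\dots$, write $x_{k+1}=x_k+\ell_kd_k$ with $\ell_k>0$ and $\|d_k\|=1$. Let $\mathcal H_k=\{x_k+td_k:t\ge0\}$. The path is *right-angled* if $\langle d_k,d_{k+1}\rangle=0$ for all $k$. It is *$A$-separated* if $\ell_0\ge A\sigma_{0,0}$ and
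$$\operatorname{dist}\big(\mathcal H_k,[x_j,x_{j+1}]\big)\ge A\sigma_{k,j}\quad\text{whenever }j\ge k+2. \tag{3.1}$$
Using (3.1) for the pair $(k-1,k+1)$, we see that such a path has
$$\ell_k\ge A\max(\gamma_k,\gamma_{k+1})\quad\text{for all }k. \tag{3.2}$$

The two-point condition in the next proof goes back to Wells (1973) and Le Gruyer (2009). The convex envelope formula is due to Azagra, Le Gruyer and Mudarra (2018). We include the argument because we also need lower bounds away from the path.

**Theorem 3.1** Let $0<\delta\le\frac18$, and let $\{x_k\}$ be a right-angled, $(13/\delta)$-separated path in $\mathbb R^n$. Then there is a function $f$ with 1-Lipschitz gradient such that
$$\inf f=0,\qquad f(x_0)\le\frac{\Gamma^2}{2-6\delta},\qquad\nabla f(x_k)=-\gamma_kd_k,$$
and Theorem 2.2(ii) holds with $t_k=\ell_k/\gamma_k$. If the path converges to a point $x_*$, then $f$ is coercive, $x_*$ is its only global minimizer, and $\{x:f(x)\le f(x_0)\}$ lies within distance $4\Gamma$ of the path.

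**Proof.** *The data.* Let $u_+=\max(u,0)$, $\beta=1-2\delta$ and $\omega=\delta/12$. Define
$$\psi_k(t)=\frac{(\gamma_k-\beta t)_+^2}{2\beta}+\alpha_k\Big(\frac{\ell_k^2-t^2}{\ell_k^2+t^2}\Big)^2,\qquad\chi_k(t)=\big(\gamma_{k+1}-\omega|t-\ell_k|\big)_+ .$$
Here $\alpha_k>0$ is so small that $\psi_k'$ is $(1-\delta)$-Lipschitz and
$$2\alpha_k\le\psi_k(0)\le\gamma_k^2/(2-6\delta)\le\gamma_k^2 .$$
By (3.2), $\chi_k(0)=0$ and the first term of $\psi_k$ vanishes for $t\ge\ell_k$. Hence:

- $\psi_k'(0)=-\gamma_k$ and $\psi_k'<0$ on $[0,\ell_k)$;
- $\psi_k(\ell_k)=\psi_k'(\ell_k)=0$;
- $0<\psi_k\le\alpha_k$ on $(\ell_k,\infty)$.

Since $\psi_k\ge0$ has a 1-Lipschitz derivative, we also have $(\psi_k')^2\le2\psi_k$.

Put $f_k=\sum_{i\ge k}\psi_i(0)$. To each pair $a=(k,t)$ with $t\ge0$, attach
$$x_a=x_k+td_k,\qquad f_a=f_{k+1}+\psi_k(t),\qquad g_a=\psi_k'(t)d_k-\chi_k(t)d_{k+1}.$$
Then $f_{k+1}\le f_a\le f_k$ and $\|g_a\|^2\le2\gamma_k^2+\gamma_{k+1}^2$. Moreover,
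$$m_a\stackrel{\rm def}{=}f_a-\tfrac12\|g_a\|^2\ge f_{k+1}-\tfrac12\gamma_{k+1}^2\ge f_{k+2}>0. \tag{3.3}$$
We say that $a$ is *on the path* if $t\le\ell_k$. Define
$$U_a^\pm(x)=f_a+\langle g_a,x-x_a\rangle\pm\tfrac12\|x-x_a\|^2 .$$

*Compatibility.* We claim that $U_b^-\le U_a^+$ for every $b=(k,t)$ and every $a=(j,t')$ on the path. With $\varrho=\|x_a-x_b\|$, the minimum of $U_a^+-U_b^-$ is
$$
\begin{aligned}
W&=f_a-f_b-\tfrac12\|g_a\|^2-\tfrac12\|g_b\|^2+\tfrac14\|x_a-x_b-g_a-g_b\|^2\\
&=f_a-f_b-\tfrac12\langle g_a+g_b,x_a-x_b\rangle+\tfrac14\varrho^2-\tfrac14\|g_a-g_b\|^2 .
\end{aligned}\tag{3.4}
$$
We distinguish three cases.

• Suppose that $|j-k|\le1$. If $j=k$, let
$$\phi(x)=f_{k+1}+\psi_k(\langle x-x_k,d_k\rangle)-\chi_k(t)\langle x-x_k,d_{k+1}\rangle .$$
If $\{j,k\}=\{i,i+1\}$, let
$$\phi(x)=f_{i+2}+\psi_i(\langle x-x_i,d_i\rangle)+\psi_{i+1}(\langle x-x_{i+1},d_{i+1}\rangle).$$
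In both situations $\nabla\phi$ is $(1-\delta)$-Lipschitz, $\phi(x_a)=f_a$ and $\phi(x_b)=f_b$. The gradients of $\phi$ at $x_a$ and $x_b$ differ from $g_a$ and $g_b$ by at most $\omega\varrho$ each. This is because the functions $\chi$ are $\omega$-Lipschitz and, in the second situation, $\chi_i(\ell_i)=\gamma_{i+1}$, $\chi_{i+1}(0)=0$, and both points are within $\varrho$ of $x_{i+1}$.

The function $\phi$ lies between its tangent paraboloids of curvature $\pm(1-\delta)$. Repeating the calculation (3.4) for these gives
$$f_a-f_b-\tfrac12\langle\nabla\phi(x_a)+\nabla\phi(x_b),x_a-x_b\rangle+\frac{1-\delta}4\varrho^2-\frac{\|\nabla\phi(x_a)-\nabla\phi(x_b)\|^2}{4(1-\delta)}\ge0 .$$
So the second line of (3.4), evaluated with the gradients of $\phi$, is at least $\delta\varrho^2/4$. Replacing these gradients by $g_a$ and $g_b$ lowers it by at most $(2\omega+\omega^2)\varrho^2\le\delta\varrho^2/4$. Thus $W\ge0$.

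• Suppose that $j\ge k+2$, or that $j\le k-2$ and $t\le\ell_k+\gamma_{k+1}/\omega$. Let $\sigma=\sigma_{\min(j,k),\max(j,k)}$. In the second situation, $x_b$ is within $\sigma/\omega$ of $[x_k,x_{k+1}]$. In both, (3.1) therefore gives $\varrho\ge(13/\delta-1/\omega)\sigma\ge5\sigma$. Also $f_b-f_a\le\sigma^2$ and $\|g_a\|^2+\|g_b\|^2\le2\sigma^2$, so that $\|g_a+g_b\|\le2\sigma$. The first line of (3.4) yields $W\ge-2\sigma^2+\frac94\sigma^2>0$.

• Suppose finally that $j\le k-2$ and $t>\ell_k+\gamma_{k+1}/\omega$. Then $\chi_k(t)=0$, so (3.3) gives
$$f_b+\tfrac12\|g_b\|^2\le f_{k+1}+2\alpha_k\le f_k\le f_{j+2}\le m_a .$$
Again $W\ge0$, and the claim is proved.

*The function.* For $a$ on the path, let $Q_a=U_a^++\frac12\|\cdot\|^2$. Let $H$ be the supremum of the affine functions lying below all these $Q_a$, and set $f=H-\frac12\|\cdot\|^2$. Each $U_b^-+\frac12\|\cdot\|^2$ is such an affine function. Hence
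$$U_b^-\le f\le U_a^+\quad\text{for all $b$ and all $a$ on the path}. \tag{3.5}$$
The convex conjugate of $H$ is $\sup_aQ_a^*$, and each $Q_a^*-\frac14\|\cdot\|^2$ is affine. So $H^*$ is strongly convex with modulus $\frac12$. By duality (Rockafellar and Wets, 1998, Proposition 12.60), $H$ is differentiable and
$$\langle\nabla H(x)-\nabla H(y),x-y\rangle\ge\tfrac12\|\nabla H(x)-\nabla H(y)\|^2 .$$
Expanding $\|\nabla f(x)-\nabla f(y)\|^2$ now shows that $\nabla f$ is 1-Lipschitz.

By (3.5), $f(x_a)=f_a$ and $\nabla f(x_a)=g_a$ on the path. For $t>\ell_k$, it gives $f(x_k+td_k)\ge f_{k+1}+\psi_k(t)>f_{k+1}$. This proves the statements about $f(x_0)$, the gradients and the linesearches.

Finally, fix $x$. The paraboloid $u\mapsto c-\frac12\|u-x\|^2$ lies below $U_a^+$ exactly when $c\le m_a+\frac14\|x-x_a+g_a\|^2$. It becomes affine on adding $\frac12\|u\|^2$. Therefore
$$f(x)\ge\inf_{a\text{ on the path}}\Big[m_a+\tfrac14\|x-x_a+g_a\|^2\Big]. \tag{3.6}$$
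With (3.3) and $f_k\to0$, this gives $\inf f=0$.

Suppose that $x_k\to x_*$. Then $f(x_*)=0$. Since $\|g_a\|\le\sqrt2\,\Gamma$ and $f(x_0)\le\Gamma^2$, (3.6) gives coercivity and the bound on the level set. If $f(x)=0$, the bracket in (3.6) tends to zero along a sequence of pairs. By (3.3), their first components tend to infinity. So $x_a-g_a\to x_*$ along this sequence, and $x=x_*$. □

An unbounded path is easy to find. Take steps of length $A\Gamma$, alternately along the first two coordinate directions. For $j\ge k+2$, the coordinate along $d_{k+1}$ is larger on $[x_j,x_{j+1}]$ than on $\mathcal H_k$ by at least $A\Gamma$. This *staircase* is therefore right-angled and $A$-separated.

The rest of this section constructs a convergent path in $\mathbb R^3$. It is built recursively, like the arc of Whitney (1935), but whole half-lines must now avoid its later parts. We measure height from a parabolic cylinder, so that every half-line eventually rises away from the lower parts still to be visited. Self-affine arrangements of points and lines under a parabolic scaling were used for a different problem by Logunov and Zakharov (2025).

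Let $\eta>0$ be a small absolute constant, let $M\ge1+4\eta^{-4}$ be an even integer, and put $\lambda=\eta/M$. The constants $c_0$, $c_1$ and those implied by $O(\cdot)$ below do not depend on $\eta$, $M$ or $\{\gamma_k\}$. We reduce $\eta$ finitely many times without further comment.

**Frames.** The *height* of $(s,y,z)\in\mathbb R^3$ is $r=y+s^2$. The *frame* with origin $o$ and scale $\mu\in(0,1]$ gives this point the coordinates
$$(S,R,Z)=\Big(\frac{s-s_o}{\mu},\ \frac{r-r_o}{\mu^2},\ \frac{z-z_o}{\mu^2}\Big).$$
Distances in a frame, written $|\cdot|$, use the maximum norm of these coordinates. For points with $|s|\le\frac12$,
$$|X-Y|\le2\|X-Y\|/\mu^2. \tag{3.7}$$
The functions $S$, $Z$ and $R-S^2$ are affine on $\mathbb R^3$. Thus the straight segment from $X$ to $X+(\bar S,\bar R,\bar Z)$ consists, in frame coordinates, of the points
$$X+u(\bar S,\bar R,\bar Z)-\big(0,\,u(1-u)\bar S^2,\,0\big),\qquad0\le u\le1. \tag{3.8}$$
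A half-line from $P$ with Cartesian direction $d=(d_s,d_y,d_z)$ is called *$c$-rising* if $\langle\nabla r(P),d\rangle\ge c|d_z|$. We have $r(P+td)=r(P)+t\langle\nabla r(P),d\rangle+t^2d_s^2$. So, in every frame, the points of such a half-line satisfy
$$R-R(P)\ge c\,|Z-Z(P)|+(S-S(P))^2. \tag{3.9}$$

**The template.** Let $T_q(u)=\operatorname{dist}(u,2q\mathbb Z)$. In any frame, define *nodes* $N_i=(S_i,R_i,Z_i)$ by $N_{-1}=(-1,0,1)$ and
$$N_i=\Big(T_M(i),\ -\tfrac12\lfloor i/M^3\rfloor,\ 3T_{M^2}(\lfloor i/M\rfloor)+T_1(i)\Big),\qquad0\le i<M^5 .$$
The *template* is the curve formed by the straight *chords* $[N_i,N_{i+1}]$. It runs through $M^2$ layers of decreasing height, each made of $M^2$ rows of $M$ nodes.

A node $N_i$ with $i\ge0$ is *expandable* if $0<(i\bmod2M)<M$. The number of expandable nodes is
$$M^4(M-1)/2\ge2\lambda^{-4}. \tag{3.10}$$
Let $\zeta_i=(Z_{i+1}-Z_i)/(S_{i+1}-S_i)$. Let $\tilde R=R+\{S\}(1-\{S\})$, where $\{S\}$ is the fractional part of $S$. Note that $\tilde R$ is a 2-Lipschitz function of the frame coordinates.

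**Lemma 3.2**

(a) We have $|S_{i+1}-S_i|=1$ and $R_{i+1}-R_i\in\{0,-\frac12\}$. The coordinate $S$ increases along both chords at an expandable node. The slopes $\zeta_i$ are integers with $1\le|\zeta_i|\le4$ and $\zeta_i\ne\zeta_{i-1}$.

(b) $\tilde R$ is non-increasing along the template.

(c) There is $c_0>0$ such that, for every $i$, the part of the template up to $N_i$ is at distance at least $c_0$ from the part from $N_{i+1}$ onwards.

**Proof.** The statements on $S$ and $R$ in (a) are immediate. Regard $N_{-1}$ as part of the first row. A chord within a row has slope $\pm1$, and the sign alternates along the row. A chord joining two rows has slope $\pm2$ or $\pm4$, and its neighbours lie within rows. This proves (a).

By (3.8), $\tilde R$ is affine in $u$ on each chord, and it equals $R_i$ at $N_i$. This proves (b).

The function $\tilde Z=Z-T_1(S)$ is also affine in $u$ on each chord. It equals $3T_{M^2}(j)$ on row $j$. Two distinct points of the template with the same $\tilde R$ lie in one layer. There, $T_{M^2}(j)$ is strictly monotone in $j$, so equality of $\tilde Z$ places them in one row. Along a row, $S$ is strictly monotone. The template therefore does not cross itself, and the two parts in (c) are disjoint.

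Both parts are unions of nodes and chords. Each node or chord is a translate, by a vector of $\frac12\mathbb Z^3$, of one of finitely many compact sets which do not depend on $M$. Disjoint translates of this kind are a fixed positive distance apart, which proves (c). □

**Distributing the indices.** For $m\ge0$, define the weights
$$w_m=\frac{\lambda^4}{2\Gamma^2}\sum_{i=2m-2}^{2m+1}\gamma_i^2,$$
with $\gamma_{-2}=\gamma_{-1}=0$. They are positive and sum to $\lambda^4$.

A *block* will be a finite or infinite set $I$ of at least two consecutive indices, equipped with a frame whose scale $\mu$ satisfies
$$w(I)\stackrel{\rm def}{=}\sum_{m\in I}w_m\le\mu^4. \tag{3.11}$$
The first block contains all the indices and has origin $0$ and scale $\lambda$.

Given a block, visit the nodes $N_{-1},N_0,\dots$ of its frame in order. Give each a *share* of the indices, as follows, until none remain.

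- An expandable node receives the longest initial run of remaining indices of weight at most $(\lambda\mu)^4$, provided this run has at least two elements. This share becomes a new block, with origin at the node and scale $\lambda\mu$.
- In all other cases the node receives only the next index $m$. We then define $P_m$ to be this node and set $\mu_m=\mu$.

The nodes suffice. Indeed, if an expandable node does not exhaust the block, its share and the following index together weigh more than $(\lambda\mu)^4$. Each index is counted at most twice in this way. So this happens fewer than $2\lambda^{-4}$ times, and (3.10) applies.

Because $w_m>0$, the blocks containing $m$ form a finite chain. Thus every $P_m$ is defined, and $w_m\le\mu_m^4$.

The nodes satisfy $|S_i|\le M$ and $|R_i|,|Z_i|\le4M^2$. Summing geometric series, the points $P_m$ of a block satisfy $|S|\le2M$ and $|R|,|Z|\le5M^2$ in its frame. In particular, all $P_m$ lie within Euclidean distance $O(\eta)$ of $0$. Put $\rho_m=\eta\mu_m^2$. Using $\lambda M=\eta$ and (3.7), we obtain the following property.

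> **(P)** If $m$ belongs to the share of $N_i$ in a block, then the Euclidean ball of radius $\rho_m$ about $P_m$ is within $O(\eta)$ of $N_i$ in the frame of that block.

**The path.** Set $P_0'=P_0$ and, for $m\ge1$, $P_m'=P_m+\rho_m\nu_m$, where the unit vectors $\nu_m$ are chosen below. The path is
$$x_{2m}=P_m'\quad(m\ge0),\qquad x_{2m-1}=P_m\quad(m\ge1). \tag{3.12}$$
It alternates between the *edges* $E_m=[P_m',P_{m+1}]$ and the short *links* $[P_m,P_m']$.

The *owner* of $E_m$ is the block of smallest scale containing both $m$ and $m+1$. There, these indices belong to the shares of two consecutive nodes $N_i$ and $N_{i+1}$. By (P) and Lemma 3.2(a), whatever $\nu_m$ is, the increments of $E_m$ in its owner's frame satisfy
$$\bar S=S_{i+1}-S_i+O(\eta),\qquad-\tfrac12-O(\eta)\le\bar R\le O(\eta),\qquad\bar Z/\bar S=\zeta_i+O(\eta). \tag{3.13}$$
The same estimates hold for the segment $[P_m,P_{m+1}]$.

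**Lemma 3.3** There is $c_1>0$ for which the $\nu_m$ can be chosen so that the path (3.12) is right-angled and, for every $m\ge1$, the half-lines from $P_m$ in the directions of $E_{m-1}$ and of $\nu_m$ are $c_1$-rising.

**Proof.** At the end of an edge, (3.8) and (3.13) give $dR/du=\bar R+\bar S^2\ge\frac13$ and $|dZ/du|\le5$. Since $r$ and $z$ are scaled by the same factor, the continuation of the edge is $\frac1{15}$-rising.

We choose the $\nu_m$ by induction. Suppose that $P_{m-1}'$ is known. Let $p$ and $q$ be Cartesian direction vectors of $E_{m-1}$ and $[P_m,P_{m+1}]$, normalized to have first component $1$. Let $\mu\ge\mu_m$ be the larger of the scales of the owners of $E_{m-1}$ and $E_m$.

On either segment, if the owner has scale $\bar\mu$, then (3.8) and (3.13) give
$$\frac{dz}{ds}=\bar\mu(\zeta_i+O(\eta)),\qquad\frac{dy}{ds}=-2s+O(\bar\mu).$$
Evaluating at $P_m$, we find that $p=e_1+O(\eta)$ and $\|q-p\|=O(\mu)$, where $e_1=(1,0,0)$. Furthermore,
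$$|q_z-p_z|\ge\mu/2 .$$
Indeed, if the owners coincide, the two slopes are distinct integers. If they differ, they both contain $m$, so one scale is at most $\lambda$ times the other, and we use $1\le|\zeta_i|\le4$.

The unit vector $e=(q-p)/\|q-p\|=(0,e_y,e_z)$ therefore has $|e_z|$ bounded below by a positive absolute constant. Let $\bar\nu=\pm(0,e_z,-e_y)$, with the sign that makes its second component positive. Define
$$\tau_m=\frac{\rho_m}{\big(s(P_{m+1})-s(P_m)\big)\|q-p\|}.$$
Both factors in the denominator have absolute value at least $\mu_m/2$, so $|\tau_m|\le4\eta$. For $\xi\in[0,1]$, consider
$$\nu=\xi\bar\nu+\tau_me-\langle\xi\bar\nu+\tau_me,\,p\rangle\,e_1 .$$
Then $\langle\nu,p\rangle=0$ and $\langle\nu,e\rangle=\tau_m$, whence $\langle\nu,P_{m+1}-P_m\rangle=\rho_m$. Also $\|\nu\|^2=\xi^2+O(\eta^2)$, and $\|\nu\|\ge1$ at $\xi=1$. Some $\xi=1-O(\eta^2)$ thus gives a unit vector, which we take as $\nu_m$.

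This vector is orthogonal to $E_{m-1}$. It is orthogonal to $E_m$ because $\langle\nu_m,P_{m+1}-P_m'\rangle=\rho_m-\rho_m=0$. Finally, $\nu_m=\bar\nu+O(\eta)$ and $\nabla r(P_m)=(0,1,0)+O(\eta)$. So $\langle\nabla r(P_m),\nu_m\rangle\ge|e_z|/2$, and the half-line along $\nu_m$ is rising with an absolute constant. □

## 4 Verifying the examples

It remains to check that the path (3.12) is separated. The main step is the following estimate.

**Lemma 4.1** Let $1\le m<m'$, and let $I$ be the block of smallest scale containing $m$ and $m'$. Let $X$ lie on $E_{m-1}$ or on one of the two rising half-lines from $P_m$. Let $Y$ lie on $[P_{m'},P'_{m'}]$ or on $E_{m'}$. Then $|X-Y|>\eta$ in the frame of $I$.

**Proof.** We work in the frame of $I$ and assume that $|X-Y|\le\eta$. The indices $m$ and $m'$ belong to the shares of nodes $N_i$ and $N_{i'}$ with $i<i'$.

By (P) and (3.8), an edge with both indices in $I$ is within $O(\eta)$ of a node if its indices are in one share. Otherwise it is within $O(\eta)$ of the corresponding chord. Hence one of the following holds for $X$:

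(X1) $X$ is within $O(\eta)$ of the template up to $N_i$;

(X2) $X$ is on a $c_1$-rising half-line from $P_m=N_i+O(\eta)$;

(X3) $X\in E_{m-1}$ and $m-1\notin I$.

Likewise, one of the following holds for $Y$:

(Y1) $Y$ is within $O(\eta)$ of the template from $N_{i'}$ onwards;

(Y2) $Y\in E_{m'}$ and $m'+1\notin I$.

In case (Y2), the scale of the owner of $E_{m'}$ is $\Lambda$ times that of $I$, where $\Lambda\ge1/\lambda=M/\eta$. The owner's share containing $m'$ is a block, so its node is expandable. The increments (3.13) therefore have $\bar S=1+O(\eta)$. By (3.8) and (P), for some $u\in[0,1]$,
$$Y=N_{i'}+O(\eta)+\Big(\Lambda u\bar S,\ \Lambda^2\big[u\bar R-u(1-u)\bar S^2\big],\ \Lambda^2u\bar Z\Big). \tag{4.1}$$

• *Case (X3) is impossible.* Here $m$ is the first index of $I$, so $P_m=N_{-1}$. Since $m\ge1$, the block $I$ is the share of an expandable node, and $s$ increases along $E_{m-1}$. Thus $S(X)\le-1$. But $i'\ge0$, so $S(Y)\ge-O(\eta)$ in both (Y1) and (Y2). This contradicts $|X-Y|\le\eta$.

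In the remaining cases, Lemma 3.2(b) and (3.9) give
$$\tilde R(X)\ge R_i-O(\eta)\ge R_{i'}-O(\eta). \tag{4.2}$$

• *Case (Y2) reduces to (Y1).* Suppose first that $u>\frac12$. Since $M\le\eta\Lambda$, (4.1) gives $S(X)\ge M+1+\Lambda/3$. This excludes (X1). Then (3.9) gives $R(X)\ge R_{i'}-O(\eta)+\Lambda^2/9$. But (4.1) and (3.13) give $R(Y)\le R_{i'}+O(\eta)\Lambda^2$, a contradiction.

So $u\le\frac12$, and the bracket in (4.1) is at most $-u/3$. Because $S_{i'}$ is an integer,
$$\tilde R(Y)\le R(Y)+|S(Y)-S_{i'}|\le R_{i'}+O(\eta)-\Lambda^2u/3+2\Lambda u .$$
Comparison with (4.2) shows that $\Lambda^2u=O(\eta)$. Then (4.1) gives $Y=N_{i'}+O(\eta)$, and (Y1) holds.

• *Case (Y1) is impossible.* By Lemma 3.2(b) and $R\le\tilde R$, we have $R(Y)\le R_i+O(\eta)$. The same bound then holds for $R(X)$. In case (X2), (3.9) forces $X=N_i+O(\sqrt\eta)$. So in both (X1) and (X2), $X$ is within $O(\sqrt\eta)$ of the template up to $N_i$. Lemma 3.2(c) now gives $c_0=O(\sqrt\eta)$, which is false for small $\eta$. □

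We now fix $\eta$ and $M$, so that $c_2=\eta\lambda^2/3$ is an absolute constant.

**Theorem 4.2** The path (3.12) lies in the unit ball of $\mathbb R^3$, converges, and is right-angled and $(c_2/\Gamma)$-separated.

**Proof.** Its vertices are within $O(\eta)$ of $0$, and Lemma 3.3 gives the right angles. Every infinite block has an infinite share. So there are infinite blocks of arbitrarily small scale, and convergence follows from (P).

The first two nodes are not expandable. Hence $\ell_0\ge\lambda\ge c_2\sigma_{0,0}/\Gamma$.

Let $j\ge k+2$. Choose $m,m'\ge1$ with $k\in\{2m-2,2m-1\}$ and $j\in\{2m'-1,2m'\}$. Then $m\le m'$.

If $m=m'$, then $k=2m-2$ and $j=2m$. Both $\mathcal H_k$ and $[x_j,x_{j+1}]$ are orthogonal to the link joining them. Their distance is therefore
$$\rho_m\ge\eta\,w_m^{1/2}\ge c_2\sigma_{k,j}/\Gamma .$$

If $m<m'$, Lemma 4.1 applies to every $X\in\mathcal H_k$ and $Y\in[x_j,x_{j+1}]$. Let $\mu$ be the scale of the block $I$ in that lemma. If $\|X-Y\|\le\eta\mu^2/2$, then both points have $|s|\le\frac12$, and (3.7) contradicts the lemma. Since $I$ contains $m,\dots,m'$, (3.11) gives
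$$\|X-Y\|\ge\frac\eta2\,w(I)^{1/2}\ge\frac{\eta\lambda^2}{2\sqrt2\,\Gamma}\Big(\sum_{i=2m-2}^{2m'+1}\gamma_i^2\Big)^{1/2}\ge\frac{c_2}{\Gamma}\,\sigma_{k,j}. \qquad\square$$

**Proof of Theorem 2.2.** It is enough to treat $L=1$. The general case follows by using the gap $L\Delta$ and replacing $f(x)$ by $f(Lx)/L$.

Let $\delta=(1-\theta)/8$. If $n=2$, take the staircase with $A=13/\delta$. If $n\ge3$, take the path of Theorem 4.2, dilate it by $13\Gamma/(c_2\delta)$, and embed it in $\mathbb R^n$. In both cases Theorem 3.1 applies. It provides a function satisfying AF.1, AF.2, (i) and (ii), with
$$f(x_0)-\inf f\le\frac{\theta\Delta}{1-3\delta}\le\Delta .$$
If $n\ge3$, this function is coercive and the iterates converge to its unique global minimizer. Its initial level set has diameter at most $26\Gamma/(c_2\delta)+8\Gamma$. This proves (iii) with $\kappa=208/c_2+8$. □

## 5 Conclusions

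Under AF.0–AF.2 and for $n\ge2$, the inequality $\sum_k\|g_k\|^2<2L\Delta$ is the only constraint on the gradient norms of a non-terminating run of steepest descent with exact linesearches. This gives the exact worst-case iteration count, as well as an integral test for the complexity on a single function. From dimension three on, coercivity and convergence of the iterates add no further constraint. In the plane they do.

The functions constructed here have Lipschitz continuous gradients, but we do not claim that they are twice differentiable or convex. The linesearch is over $t\ge0$, as in Cartis et al. (2012), and no attempt has been made to reduce the very large constant $\kappa$. It would be interesting to know which sequences remain possible on coercive functions when the Hessian is required to be Lipschitz continuous, or when the search extends over the whole line.
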